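# On the Worst-Case Gap between ϵ-sensitivity Analysis and Sensitivity Analysis using an Optimal Basis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ϵ-sensitivity analysis computes a range for every cost coefficient of a linear program from one interior solution. We ask how much of the ranges of an optimal basis it can recover when that solution is chosen as well as possible. The problems are primal and dual strictly feasible, and ranges are compared through their largest subintervals symmetric about zero. Let $p\ge1$ be the dimension of the dual optimal face.

First, we show that for every optimal basis there are interior solutions, with arbitrarily small duality gap, that lose at most a factor arbitrarily close to $1+\sqrt p$ on all coefficients at once. Next, we show that the worst-case factor is at least $1+\lambda_{p-1}$, even for a dual nondegenerate basis. Here $\lambda_q$ is the maximal projection constant in dimension $q$. The two bounds are asymptotically equal, and they differ by $O(p^{-1/2})$ for infinitely many $p$. If one solution must serve $t\le p$ bases, the worst-case factor is $\Theta(\sqrt{tp})$, and it is $(1+o(1))\sqrt{tp}$ as $p/t\to\infty$.

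Keywords: Linear programming, Sensitivity analysis, Interior-point method, Degeneracy, Projection constant

## 1. INTRODUCTION

A sensitivity report gives, for each cost coefficient of a linear program, an interval of changes under which the solution remains optimal. The simplex method reads these intervals from an optimal basis. A degenerate problem may have many optimal bases with different reports [7].

Kim, Park and Park [9] introduced ϵ-sensitivity analysis, which produces a report from a nearly optimal interior solution by weighted least squares. The interior-point bounds of Yıldırım and Todd [15] are the symmetric parts of the same intervals. For nondegenerate problems, both papers establish agreement in the limit with the corresponding intervals of the optimal basis. For degenerate problems, Yıldırım and Todd [16] compared their bounds with the symmetrized optimal partition bounds. They proved asymptotic agreement under a special type of degeneracy and a weaker relationship in general. Park, Kim and Park [14] returned to the comparison with a basis. They stated that the intervals converge to those of a dual nondegenerate optimal basis when the interior solutions approach its basic solution at suitable rates.

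Section 2 shows that this last statement fails on the example given for it. One might hope to repair it by choosing better interior solutions, a freedom over which the studies above do not optimize. We determine how much this freedom can achieve.

Let $\Lambda(p,t)$ be the worst-case factor that the best nearly optimal interior solution loses against the symmetric intervals of $t$ prescribed optimal bases, when the dual optimal face has dimension $p$ (Definition 2). We prove that

$$t+\lambda_{q_1}+\dots+\lambda_{q_t}\ \le\ \Lambda(p,t)\ \le\ t+\sqrt{tp} \tag{1}$$

for $1\le t\le p$ and all nonnegative integers $q_1,\dots,q_t$ with sum $p-t$. In particular, $\Lambda(p,1)=(1+o(1))\sqrt p$. For $p\le8$ we also prove $\Lambda(p,1)\le1+\lambda_p$. The upper bounds depend neither on the number of variables nor on a condition number. The lower bound uses dual nondegenerate bases and applies to every interior solution with a small enough gap. Thus, already for $p=2$, there are problems in which no sequence of interior solutions with vanishing gap recovers all the intervals of such a basis.

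The upper bound is an analogue of the Kadec–Snobar theorem $\lambda_q\le\sqrt q$ [8]. That theorem does not apply directly, because our projection must be a weighted least-squares projection, and the norm in which it is measured changes with the weights. Choosing weights to obtain bounds that depend only on a dimension goes back to Lewis [12], and Lee and Sidford [11] used this idea to reduce the iteration count of interior-point methods. The lower bound uses two standard devices from the theory of projection constants, trace duality and repetition of coordinates. See [5] for a recent use of the latter.

Section 2 contains the definitions. Section 3 proves the upper bounds, and Section 4 proves the lower bound and gives three examples. Section 5 concludes.

## 2. ϵ-SENSITIVITY ANALYSIS

We study the pair

$$(P):\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

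where $A\in\mathbb R^{m\times n}$ has rank $m$. An *interior solution* is a feasible $(x,y,s)$ with $x>0$ and $s>0$. We always assume that one exists. It is *ϵ-optimal* if $x^Ts\le\epsilon$. We write $p$ for the dimension of the optimal face of $(D)$. If $(P)$ has a unique optimal solution, then $p$ is the number of basic variables at zero in any optimal basis.

We write $X$ and $S$ for the diagonal matrices of $x$ and $s$, $e_k$ for a unit vector, and $\mathbf 1$ for a vector of ones. Absolute values of vectors are taken componentwise. At an interior solution put

$$D^2=XS^{-1},\qquad F=I-A^T(AD^2A^T)^{-1}AD^2 .$$

The vector $Fd$ minimizes $\|Dw\|_2$ over $w\in d+\operatorname{range}A^T$, and

$$FA^T=0,\qquad AD^2F=0. \tag{2}$$

For an optimal basis $B$, let $s^B$ be its dual slack vector, and put $w^{B,k}=e_k-A^TA_B^{-T}(e_k)_B$.

**Definition 1. (Characteristic regions)** *The ϵ-sensitivity region of $c_k$ at $(x,y,s)$ is $\{\theta: s+\theta Fe_k\ge0\}$. The region of $c_k$ for the basis $B$ is $\{\theta: s^B+\theta w^{B,k}\ge0\}$.*

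The first formula is the simplified one of [14]. The original definition also requires the perturbed gap to remain at most ϵ, which can only shrink the region. On a symmetric subinterval of our region we have $0\le s+\theta Fe_k\le2s$, so the gap at most doubles. The two definitions therefore give the same symmetric subintervals when $x^Ts\le\epsilon/2$, and (1) holds for either.

**Definition 2. (Covering and worst-case loss)** *Let $R>0$. An interior solution $R$-covers the optimal basis $B$ if the following holds for all $k$ and all $\rho>0$: whenever the region of $c_k$ for $B$ contains $[-\rho,\rho]$, the ϵ-sensitivity region of $c_k$ contains $[-\rho/R,\rho/R]$.*

*The worst-case loss $\Lambda(p,t)$ is the infimum of the numbers $R$ with the following property. For every problem whose dual optimal face has dimension $p$, any $t$ optimal bases and every $\epsilon>0$, some ϵ-optimal interior solution $R$-covers all $t$ bases.*

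The use of symmetric intervals follows [15, 16]. Example 3 in Section 4 shows that no finite factor is possible without it.

The basis region contains $[-\rho,\rho]$ exactly when $\rho|w^{B,k}|\le s^B$. Also, $Fe_k=Fw^{B,k}$ by (2). Hence an interior solution $R$-covers $B$ if

$$\|S^{-1}Fd\|_\infty\le R\quad\text{whenever } |d|\le s^B. \tag{3}$$

We shall need some notions from Banach space theory. For a subspace $E\subseteq\mathbb R^N$, let $\lambda(E)$ be the least operator norm of a linear projection of $\mathbb R^N$ onto $E$, with respect to $\|\cdot\|_\infty$. The *maximal projection constant* $\lambda_q$ is the supremum of $\lambda(E)$ over all $N$ and all $E$ of dimension $q$. The sequence is nondecreasing, with $\lambda_0=0$, $\lambda_1=1$, $\lambda_2=4/3$ and $\lambda_3=(1+\sqrt5)/2$ (see [4]).

Finally, we explain why Theorem 5 of [14] does not hold as stated. The problem $(LP1)$ of that paper has

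$$A=\begin{pmatrix}4&3&-1&0&0\\2&5&0&-1&0\\3&4&0&0&-1\end{pmatrix}.$$

The interior solutions considered there,

$$x=(\tfrac{15}7+\delta,\tfrac87+\delta,7\delta,7\delta,7\delta)^T,\qquad s=(5\delta,2\delta,\tfrac17-\delta,\delta,\tfrac87-\delta)^T,$$

satisfy the hypothesis of that theorem for $B=\{1,2,4\}$ as $\delta\to0$. The region of $c_2$ for $B$ is $[-2,1/3]$, and it is true that $Fe_2\to w^{B,2}=(0,0,-\frac37,0,\frac47)^T$.

Put $r=S^{-1}Fe_2$, so that $r_3\to-3$ and $r_5\to1/2$. By (2), $AXr=0$. This gives $r_1,r_2\to0$ and $r_4=2r_5-r_3\to4$. The ϵ-sensitivity region $\{\theta:\mathbf 1+\theta r\ge0\}$ therefore converges to $[-1/4,1/3]$. The fourth inequality continues to restrict $\theta$, although both $s_4$ and $(Fe_2)_4$ tend to zero.

## 3. THE UPPER BOUND ON THE LOSS UNDER ARBITRARY DEGENERACY

Assume $p\ge1$. Let $Z$ be the set of indices $j$ such that $x_j=0$ in every optimal solution, and put

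$$L=\{w_Z: w\in\operatorname{range}A^T,\ w_j=0\text{ for } j\notin Z\}.$$

The optimal dual slack vectors vanish outside $Z$. Their restrictions to $Z$ form a polytope $\Phi$, the intersection of $\mathbb R^Z_+$ with a translate of $L$. By strict complementarity, $\Phi$ contains a positive vector, so $\dim L=p$.

Let $\omega$ be a positive probability vector on $Z$, and put $\langle f,f'\rangle_\omega=\sum_j\omega_jf_jf'_j$. Let $\hat s=\hat s(\omega)$ maximize $\sum_j\omega_j\log s_j$ over $\Phi$. It depends continuously on $\omega$, and its optimality condition is $\langle\mathbf 1,\hat S^{-1}w\rangle_\omega=0$ for all $w\in L$. For every optimal basis $B$, the vector $z^B=\hat S^{-1}s^B_Z$ therefore satisfies

$$z^B\ge0,\qquad \langle\mathbf 1,z^B\rangle_\omega=1. \tag{4}$$

Let $\Pi$ be the projection onto $\hat S^{-1}L$ that is orthogonal for $\langle\cdot,\cdot\rangle_\omega$. An orthonormal basis of this space gives vectors $a_j\in\mathbb R^p$ with $\sum_j\omega_ja_ja_j^T=I$ and

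$$(\Pi f)_j=\sum_i\omega_i\pi_{ij}f_i,\qquad \pi_{ij}=a_i^Ta_j .$$

The matrix $(\pi_{ij})$ is positive semidefinite and continuous in $\omega$. Moreover,

$$\sum_j\omega_j\|a_j\|_2^2=p,\qquad \sum_{i,j}\omega_i\omega_j\pi_{ij}^2=p. \tag{5}$$

Put $\bar\omega_j=|Z|\omega_j$ for $j\in Z$ and $\bar\omega_j=1$ otherwise. We use the standard facts about weighted central paths [1, 13]: for each $\mu>0$ there is a unique interior solution with $x_j^\mu s_j^\mu=\mu\bar\omega_j$ for all $j$, and as $\mu\to0$, $s^\mu$ tends to $\hat s$ on $Z$ and to zero elsewhere. We call this the *$\omega$-path*. Its duality gap is $n\mu$.

Lemma 1 bounds the loss along an $\omega$-path. Lemma 2 selects the weights, and Theorem 3 combines the two.

**Lemma 1.** *Let $B$ be an optimal basis, and suppose that*

$$R>\max_{j\in Z}\Big(z^B_j+\sum_i\omega_i|\pi_{ij}|z^B_i\Big). \tag{6}$$

*Then (3) holds on the $\omega$-path for all sufficiently small $\mu$.*

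*Proof.* Let $d$ vanish outside $Z$, and put $r^\mu=(S^\mu)^{-1}F^\mu d$. Since $x_j^\mu/s_j^\mu=\mu\bar\omega_j/(s_j^\mu)^2$, the vector $F^\mu d$ minimizes $\sum_j\bar\omega_j(w_j/s_j^\mu)^2$ over the coset $d+\operatorname{range}A^T$.

Among the members of this coset that vanish outside $Z$, the function $\sum_{j\in Z}\bar\omega_j(w_j/\hat s_j)^2$ has a unique minimizer $w^*$, given by

$$\hat S^{-1}w_Z^*=(I-\Pi)\hat S^{-1}d_Z .$$

Let $\kappa$ be the minimum value. Comparison with $w^*$ gives

$$\limsup_{\mu\to0}\sum_j\bar\omega_j(r^\mu_j)^2\le\kappa .$$

Thus $r^\mu$ is bounded. Let $\bar r$ be a cluster point. The corresponding limit of $F^\mu d$ lies in the coset, vanishes outside $Z$, and equals $\hat S\bar r_Z$ on $Z$. Hence $\sum_{j\in Z}\bar\omega_j\bar r_j^2\ge\kappa$. The two inequalities force $\bar r$ to vanish outside $Z$ and $\hat S\bar r_Z=w_Z^*$.

Consequently $r^\mu$ tends to $(I-\Pi)\hat S^{-1}d_Z$ on $Z$ and to zero elsewhere. The maps $d\mapsto r^\mu$ are linear, so the convergence is uniform on the box $|d|\le s^B$. On that box $|\hat S^{-1}d_Z|\le z^B$, so the maximum norm of the limit is at most the right-hand side of (6). □

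**Lemma 2.** *Let a matrix $K(\omega)$ and a vector $z(\omega)$ have nonnegative entries and depend continuously on the positive probability vector $\omega$. Suppose that $K(\omega)$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\omega$, and that*

$$\langle\mathbf 1,K\mathbf 1\rangle_\omega\le C,\qquad \langle\mathbf 1,z\rangle_\omega=1$$

*for all $\omega$. Then for each $\gamma\in(0,1)$ there is an $\omega$ such that, for all $j$,*

$$\omega_j\ge\frac{\gamma}{|Z|},\qquad (Kz)_j\le\frac{C}{(1-\gamma)^2}.$$

*Proof.* For $\nu$ in the closed probability simplex, put $\omega(\nu)=(\gamma/|Z|)\mathbf 1+(1-\gamma)\nu$, and let $\psi(\nu)$ be $Kz$ evaluated at $\omega(\nu)$. Assign to $\nu$ the set of probability vectors $\nu'$ that maximize $\psi(\nu)^T\nu'$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\nu$.

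Take $\omega=\omega(\nu)$ and $\psi^*=\max_j(Kz)_j$. Then $\nu^TKz=\psi^*$. Since $Kz\ge0$,

$$\langle\mathbf 1,Kz\rangle_\omega\ge(1-\gamma)\psi^* .$$

The numbers $\omega_jz_j$ form a probability vector, so $\langle z,Kz\rangle_\omega\le\psi^*$. The Cauchy–Schwarz inequality for the semidefinite form defined by $K$ now gives

$$(1-\gamma)^2(\psi^*)^2\le\langle\mathbf 1,K\mathbf 1\rangle_\omega\langle z,Kz\rangle_\omega\le C\psi^*. \qquad\square$$

**Theorem 3.** *Let $B_1,\dots,B_t$ be optimal bases of a problem with $p\ge1$, and let $0<\gamma<1$. There is a weighted central path, satisfying $x_js_j\ge\gamma\,x^Ts/n$ for all $j$, on which every point with a sufficiently small gap $R$-covers all $t$ bases, where*

$$R=\frac{t+\sqrt{tp}}{(1-\gamma)^2}.$$

*In particular, $\Lambda(p,t)\le t+\sqrt{tp}$.*

*Proof.* Put $\beta=2\sqrt{tp}$, and define

$$(Kf)_j=f_j+\frac1\beta\sum_i\omega_i\pi_{ij}^2f_i,\qquad z=\frac1t\sum_{g=1}^tz^{B_g}.$$

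The matrix $(\pi_{ij}^2)$ is positive semidefinite by the Schur product theorem. By (4) and (5), Lemma 2 applies with $C=1+p/\beta$. Take the weights that it provides. They satisfy $\bar\omega_j\ge\gamma$ for all $j$, which gives the stated bound on $x_js_j$.

We have $|\pi_{ij}|\le\pi_{ij}^2/\beta+\beta/4$. Also $Kz^{B_g}\le tKz$, since $K$ has nonnegative entries. Using (4), we obtain

$$z_j^{B_g}+\sum_i\omega_i|\pi_{ij}|z_i^{B_g}\le(Kz^{B_g})_j+\frac\beta4\le\frac{t+\frac12\sqrt{tp}}{(1-\gamma)^2}+\frac12\sqrt{tp}<R .$$

Lemma 1 completes the proof. □

The proof establishes (3), so the same points also work when $e_k$ is replaced by any cost direction.

For one basis and small $p$, we can replace $\sqrt p$ by $\lambda_p$. We use the following consequence of a formula of Chalmers and Lewicki [3] (see also [4, Theorem 1.1]). If $UU^T$ is the identity of order $p$ and $v\ge0$ is a Euclidean unit vector, then

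$$\sum_{i,j}v_iv_j|(U^TU)_{ij}|\le\lambda_p. \tag{7}$$

**Theorem 4.** *If $1\le p\le8$, then $\Lambda(p,1)\le1+\lambda_p$.*

*Proof.* Define $(Kf)_j=f_j+\sum_i\omega_i|\pi_{ij}|f_i$. Apply (7) with $v_j=\sqrt{\omega_j}$ and with the columns of $U$ equal to $\sqrt{\omega_j}\,a_j$. This gives $\langle\mathbf 1,K\mathbf 1\rangle_\omega\le1+\lambda_p$.

To prove that $K$ is positive semidefinite, write $\pi_{ij}=\|a_i\|_2\|a_j\|_2u_{ij}$, with $u_{ij}=0$ if $a_i$ or $a_j$ is zero. The matrix with entries $\|a_i\|_2\|a_j\|_2(u_{ij}^2+\frac18)$ is positive semidefinite. For $|u|\le1$, the numbers $|u|$ and $u^2+\frac18$ differ by at most $\frac18$. By (5), it follows that

$$\sum_{i,j}\omega_i\omega_j|\pi_{ij}|f_if_j\ge-\frac18\Big(\sum_j\omega_j\|a_j\|_2|f_j|\Big)^2\ge-\frac p8\langle f,f\rangle_\omega .$$

Thus $K$ is positive semidefinite for $p\le8$. Apply Lemma 2 with $z=z^B$, then Lemma 1, and let $\gamma\to0$. □

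## 4. THE LOWER BOUND ON THE LOSS UNDER DUAL NONDEGENERACY

We begin with a class of problems in which prescribed perturbation directions correspond to single cost coefficients.

Let $G\in\mathbb R^{p\times l}$ be *positively spanning*, meaning that $G^Ty\ge0$ only for $y=0$. Equivalently, $G$ has rank $p$ and a positive vector in its kernel. This is an open condition. Let $\bar c\in\mathbb R^l$, and put

$$\Phi(G,\bar c)=(\bar c+\operatorname{range}G^T)\cap\mathbb R^l_+ .$$

Suppose that this set contains a positive vector. For a finite set $\mathcal T\subset\mathbb R^l$, consider

$$\min\{\bar c^Tx:\ Gx=0,\quad \xi_d-d^Tx=1\ (d\in\mathcal T),\quad x\ge0,\ \xi\ge0\}. \tag{8}$$

For the constraint matrix $A$ of (8),

$$(w,w')\in\operatorname{range}A^T\iff w+\sum_{d\in\mathcal T}w'_d\,d\in\operatorname{range}G^T. \tag{9}$$

Hence the feasible dual slacks are the pairs $(s,\zeta)\ge0$ with $s+\sum_d\zeta_dd\in\bar c+\operatorname{range}G^T$, and the dual objective is $-\sum_d\zeta_d$. Taking $x$ and $\zeta$ small and positive shows that interior solutions exist. Every feasible $x\ne0$ has $\bar c^Tx>0$. The unique primal optimum is therefore $(x,\xi)=(0,\mathbf 1)$. The dual optimal face is $\Phi(G,\bar c)\times\{0\}$, of dimension $p$.

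Suppose that $\tilde s\in\Phi(G,\bar c)$ has exactly $p$ zero entries, and that the corresponding columns of $G$ are independent. These columns and all the $\xi_d$ form a dual nondegenerate optimal basis. By (9), the unit vector of $\xi_d$ is congruent to $(d,0)$ modulo $\operatorname{range}A^T$. If $|d|\le\tilde s$, then $(d,0)$ vanishes on the basis and so equals the vector $w^{B,k}$ belonging to $\xi_d$. Thus

$$|d|\le\tilde s\ \Longrightarrow\ \text{the basis region of the cost of }\xi_d\text{ contains }[-1,1]. \tag{10}$$

The next definition describes limits of interior solutions with large regions. It makes sense for any pair $(G,\bar c)$, with $\mathcal T$ fixed.

**Definition 3. (Certificate)** *An $R$-certificate for $(G,\bar c)$ consists of a probability vector $x$ with $Gx=0$, a point $s\in\Phi(G,\bar c)$, and a linear map $r:\operatorname{span}\mathcal T\to\mathbb R^l$ such that, for all $d\in\mathcal T$,*

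$$Sr(d)-d\in\operatorname{range}G^T,\qquad GXr(d)=0,\qquad \|r(d)\|_\infty\le R .$$

The first two relations extend by linearity to $\operatorname{span}\mathcal T$.

**Lemma 5.** *(i) Suppose that a sequence of interior solutions of (8) has gap tending to zero, and that at each of them the ϵ-sensitivity region of the cost of every $\xi_d$ contains $[-1/R,1/R]$. Then there is an $R$-certificate whose $s$ is a cluster point of the slacks $s$ of the sequence.*

*(ii) Suppose that $(G_i,\bar c_i)\to(G,\bar c)$, where $G$ is positively spanning. Then any sequence of $R$-certificates for $(G_i,\bar c_i)$ has a subsequence converging to an $R$-certificate for $(G,\bar c)$.*

*Proof.* There is a $\kappa>0$ such that $\min_j(G'^Ty)_j\le-\kappa\|y\|_2$ for all $y$ and all $G'$ near $G$. The sets $\Phi(G',\bar c')$ are therefore uniformly bounded for $(G',\bar c')$ near $(G,\bar c)$.

In (ii), it follows that all three components of the certificates are bounded. The defining conditions pass to the limit, because the orthogonal projection onto $\operatorname{range}G'^T$ is continuous at the full-rank matrix $G$.

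In (i), the gap is $\bar c^Tx+\sum_d\zeta_d$, so $\zeta\to0$. Since $s\in\Phi(G,\bar c-\sum_d\zeta_dd)$, the slacks are bounded. At each solution define linear maps $r$ and $r'$ by

$$F(d,0)=\big(Sr(d),\ \operatorname{diag}(\zeta)\,r'(d)\big).$$

By hypothesis, $r(d)$ and $r'(d)$ have maximum norm at most $R$ for $d\in\mathcal T$. The first $p$ rows of $AD^2F=0$ give $GXr(d)=0$. By (9),

$$Sr(d)-d+\sum_{d'\in\mathcal T}\zeta_{d'}\,r'_{d'}(d)\,d'\in\operatorname{range}G^T,$$

and the sum tends to zero. A cluster point of $(x/\mathbf 1^Tx,\,s,\,r)$ is the required certificate. □

We now construct $G$ and $\bar c$. For $g=1,\dots,t$, take $N_g\ge1$ and a subspace $E_g\subseteq\mathbb R^{N_g}$ of dimension $q_g$, where $\sum_gq_g=p-t$. Let

$$Y=\Big\{v=(\sigma_1,\dots,\sigma_t,f^1,\dots,f^t):\ \sum_g\sigma_g=1,\ f^g\in E_g\Big\}.$$

This affine space has dimension $p-1$. Denote its direction space by $V$. Let $v^g\in Y$ have $\sigma_g=1$ and all other components zero.

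Fix an integer $M\ge1$, and define affine functions on $Y$ by

$$\alpha_{g,i,\pm,h}(v)=\sigma_g\pm f^g_i\qquad(1\le g\le t,\ 1\le i\le N_g,\ 1\le h\le M).$$

Each function is thus repeated $M$ times. Let $\mathcal I$ be their index set, and let $\mathcal I_g$ be the block with first index $g$. The vector $\alpha(v^g)$ is the indicator vector of $\mathcal I_g$.

Put $\alpha_j^0=\alpha_j$. For $\delta>0$, choose affine functions $\alpha_j^\delta$, converging to $\alpha_j$ as $\delta\to0$, such that

(a) $\alpha_j^\delta(v^g)>\alpha_j(v^g)$ for all $j$ and $g$;

(b) any $p-1$ of the linear parts $\nabla\alpha_j^\delta$ are linearly independent.

It suffices to add the constant $\delta$ and then make a small generic perturbation.

Next, choose affinely independent linear forms $u_1,\dots,u_p$ on $V$, and put

$$\varphi_{g,i}(v)=\sigma_g-1+u_i(v-v^g)\qquad(1\le g\le t,\ 1\le i\le p).$$

Let $\mathcal J$ be their index set. We have $\varphi_{g,i}(v^g)=0$. Take the $u_i$ so small that $\varphi_{g,i}(v^{g'})<0$ for $g'\ne g$.

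The *system $(\delta,\eta)$* consists of the following affine functions of $(v,\tau)\in Y\times\mathbb R$:

$$s_j=\alpha_j^\delta(v)-\tau\quad(j\in\mathcal I),\qquad s_j=\tau-\eta\varphi_j(v)\quad(j\in\mathcal J). \tag{11}$$

In fixed affine coordinates $y\in\mathbb R^p$, it reads $s=\bar c+G^Ty$. This defines $G$ and $\bar c$.

For $\delta=\eta=0$, suppose that all linear parts in (11) are nonnegative at $(v,\tau)\in V\times\mathbb R$. Then $\tau\ge0$ and $\sigma_g\ge\tau+|f_i^g|$, while $\sum_g\sigma_g=0$. Hence $(v,\tau)=0$. By openness, there is a $\delta_0>0$ such that $G$ is positively spanning for all $\delta,\eta\in[0,\delta_0]$.

For $\delta,\eta\in(0,\delta_0]$, let $\tilde s^g$ be the value of (11) at $(v^g,0)$. It is nonnegative, and its zero entries are exactly those indexed by $(g,1),\dots,(g,p)\in\mathcal J$. The corresponding columns of $G$ are independent, since the $u_i$ are affinely independent. A small increase of $\tau$ makes all entries positive. Thus (8) is defined, and $\tilde s^g$ gives a dual nondegenerate optimal basis $B_g$. By (a),

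$$\tilde s_j^g>1\qquad(j\in\mathcal I_g). \tag{12}$$

We regard $\mathbb R^{\mathcal I}$ as the space of vectors that vanish on $\mathcal J$. For $f\in\mathbb R^{N_g}$, let $\iota_gf$ have the entries $\pm f_i$ in the positions $(g,i,\pm,h)$ and zeros elsewhere.

Lemma 6 shows that certificates produce projections onto the spaces $E_g$. Theorem 7 then bounds $R$ by the norms of these projections.

**Lemma 6.** *Let $\operatorname{span}\mathcal T=\mathbb R^{\mathcal I}$. Suppose that the system $(\delta,\eta)$ has an $R$-certificate for all $\delta,\eta\in(0,\delta_0]$. Then there are numbers $\sigma_g^*$ with sum one and linear maps $Q_g:\mathbb R^{\mathcal I}\to E_g$ such that $Q_g\iota_g$ is a projection onto $E_g$ and*

$$R\sigma_g^*\ge(Q_gd)_i+\tfrac12\big(d_{g,i,-,h}-d_{g,i,+,h}\big) \tag{13}$$

*for all $d\in\mathcal T$ and all $g,i,h$.*

*Proof.* Fix $\delta>0$ and let $\eta\to0$. Lemma 5(ii) gives a certificate $(x,s,r)$ for the system $(\delta,0)$. For $v\in V$, put $d^\delta(v)=(\nabla\alpha_j^\delta(v))_{j\in\mathcal I}$. We claim that

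$$Sr(d^\delta(v))=0. \tag{14}$$

Write $\bar r=r(d^\delta(v))$ and $w=S\bar r$. Since $\eta=0$, the vector $d^\delta(v)$ lies in $\operatorname{range}G^T$, and hence so does $w$. On the other hand, $X\bar r\in\ker G$. Orthogonality gives $\sum_jx_js_j\bar r_j^2=0$, so $w$ vanishes on the support of $x$.

The conditions $Gx=0$ and $\mathbf 1^Tx=1$ say that

$$\sum_{j\in\mathcal I}x_j=\sum_{j\in\mathcal J}x_j=\tfrac12,\qquad \sum_{j\in\mathcal I}x_j\nabla\alpha_j^\delta=0 .$$

Thus the support of $x$ meets $\mathcal J$, and by (b) it contains at least $p$ indices of $\mathcal I$. Now $w$ is the linear part of (11) evaluated at some $(v',\tau')\in V\times\mathbb R$. Its vanishing at an index of $\mathcal J$ gives $\tau'=0$, and then (b) gives $v'=0$. This proves (14).

Next let $\delta\to0$. By Lemma 5(ii), we obtain a certificate $(x,s,r)$ for the system $(0,0)$ that satisfies (14) with $\delta=0$. Let $s$ correspond to the point $(v^*,\tau^*)$, and let $\sigma_g^*$ be the $\sigma$-components of $v^*$. The entries indexed by $\mathcal J$ show that $\tau^*\ge0$.

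For $d\in\mathbb R^{\mathcal I}$, the vector $d-Sr(d)$ is the linear part of (11) at a unique point of $V\times\mathbb R$, and this point depends linearly on $d$. Let $Q_gd$ be its $f^g$-component. Subtracting two entries gives

$$(Sr(d))_{g,i,-,h}-(Sr(d))_{g,i,+,h}=d_{g,i,-,h}-d_{g,i,+,h}+2(Q_gd)_i. \tag{15}$$

If $f\in E_g$, then $\iota_gf$ has the form $d^0(v)$. Equations (14) and (15) give $Q_g\iota_gf=f$, so $Q_g\iota_g$ is a projection onto $E_g$. If $d\in\mathcal T$, the left-hand side of (15) is at most

$$R\,(s_{g,i,-,h}+s_{g,i,+,h})=2R(\sigma_g^*-\tau^*)\le2R\sigma_g^* .$$

This proves (13). □

**Theorem 7.** *Let $1\le t\le p$, let $q_1,\dots,q_t$ be nonnegative integers with sum $p-t$, and let*

$$0<R<t+\lambda_{q_1}+\dots+\lambda_{q_t}.$$

*There is a primal and dual strictly feasible problem with a unique primal optimum, a dual optimal face of dimension $p$, and $t$ dual nondegenerate optimal bases, such that for all sufficiently small ϵ no ϵ-optimal interior solution $R$-covers all $t$ bases.*

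*Proof.* Choose the spaces $E_g$ and an integer $M\ge2$ such that

$$R<t+\Big(1-\frac2M\Big)\sum_g\lambda(E_g). \tag{16}$$

Let $\mathcal T$ consist of all vectors with entries in $\{0,\pm1\}$ that are supported in a single block $\mathcal I_g$. We claim that problem (8) for some system $(\delta,\eta)$ with $\delta,\eta\in(0,\delta_0]$, together with the bases $B_1,\dots,B_t$, has the required property.

Suppose not. By (10), (12) and Lemma 5(i), every such system has an $R$-certificate, so Lemma 6 applies.

Fix $g$, and put $P=Q_g\iota_g$. Choose an index $i$ and a sign vector $f$ with $(Pf)_i=\|P\|_\infty$. For $1\le h\le M$, obtain $d^h\in\mathcal T$ from $\iota_gf$ by setting the entry $(g,i,+,h)$ to $-1$ and the entry $(g,i,-,h)$ to $1$. Then

$$\frac1M\sum_{h=1}^Md^h=\iota_g\Big(f-\frac{1+f_i}{M}\,e_i\Big).$$

Since $|P_{ii}|\le\|P\|_\infty$, some $h$ satisfies

$$(Q_gd^h)_i\ge\|P\|_\infty-\frac{1+f_i}MP_{ii}\ge\Big(1-\frac2M\Big)\lambda(E_g).$$

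Inequality (13) for $d^h$ now gives $R\sigma_g^*\ge1+(1-2/M)\lambda(E_g)$. Summing over $g$ contradicts (16). □

Theorems 3 and 7 prove (1). To compare its two sides we need lower bounds on $\lambda_q$. The asymptotic sharpness of the Kadec–Snobar bound goes back to König [10], and the next lemma is not new. We include a short proof in the form that we need. Its first construction is a variant of the Steiner frames of [6].

**Lemma 8.** *We have $\lambda_q\ge(1-o(1))\sqrt q$ as $q\to\infty$. If $q=4^k$ with $k\ge1$, then $\lambda_q\ge\sqrt q-2/\sqrt q$.*

*Proof.* Suppose that an $N\times N$ matrix $T$ has entries in $[-1,1]$ and acts as multiplication by $\kappa$ on a $q$-dimensional space $E$. Every projection $P$ onto $E$ satisfies $\kappa q=\operatorname{tr}(TP)\le N\|P\|_\infty$. Hence $\lambda_q\ge\kappa q/N$.

Let $\ell\equiv3\pmod4$ be prime. Take a projective plane of order $\ell$, which has $q=\ell^2+\ell+1$ points, and a Paley Hadamard matrix of order $\ell+1$. Place each row of this matrix on the points of each line, and extend it by zeros. The resulting $N=q(\ell+1)$ vectors are the columns of a matrix $U$ with $UU^T=(\ell+1)^2I$.

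Two lines meet in exactly one point, so $T=U^TU-\ell I$ has entries in $\{0,\pm1\}$. It acts as multiplication by $q$ on $\operatorname{range}U^T$. Therefore $\lambda_q\ge q/(\ell+1)>\sqrt q-1$. The ratio of consecutive primes congruent to $3$ modulo $4$ tends to one, so monotonicity gives the first assertion.

For $q=4^k$, there are $q/2+1$ orthonormal bases of $\mathbb R^q$ such that vectors from different bases have inner product $\pm q^{-1/2}$ (see [2]). Let their vectors be the columns of $U$, and put $T=\sqrt q\,(U^TU-I)$. Then $N=q(q/2+1)$, and $\kappa=q^{3/2}/2$ on $\operatorname{range}U^T$. Thus $\lambda_q\ge q^{3/2}/(q+2)\ge\sqrt q-2/\sqrt q$. □

**Corollary 9.** *Let $1\le t\le p$.*

*(i) $\Lambda(p,t)=\Theta(\sqrt{tp})$ with absolute constants, and $\Lambda(p,t)=(1+o(1))\sqrt{tp}$ as $p/t\to\infty$.*

*(ii) If $p=t(4^k+1)$ with $k\ge1$, then*

$$t+\sqrt{tp}-\frac{3t}{2^k}\le\Lambda(p,t)\le t+\sqrt{tp}.$$

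*(iii) If $p\le8$, then $1+\lambda_{p-1}\le\Lambda(p,1)\le1+\lambda_p$. In particular,*

$$2\le\Lambda(2,1)\le\tfrac73\le\Lambda(3,1)\le\tfrac{3+\sqrt5}2\le\Lambda(4,1).$$

*Proof.* For (i), choose every $q_g\ge\lfloor p/t\rfloor-1$ in (1) and use Lemma 8. For (ii), take $q_g=q=4^k$, and use Lemma 8 together with $\sqrt{q+1}-\sqrt q\le1/(2\sqrt q)$. Part (iii) combines Theorems 4 and 7. □

Part (ii) shows that neither coefficient in the bound $t+\sqrt{tp}$ can be reduced.

**Example 1. (Problems of linear size)** The set $\mathcal T$ in Theorem 7 is large, but a loss of order $\sqrt p$ needs only $O(p)$ variables. Let $H$ be the Sylvester Hadamard matrix of order $N=2^k$, $k\ge1$. It is symmetric and has trace zero. Take $t=M=1$, and let $E_1$ be the eigenspace of $H$ for $\sqrt N$, so that $p=N/2+1$. Let $\mathcal T$ consist of the $N$ vectors $\iota_1He_i$ and the $2N$ unit vectors of $\mathbb R^{\mathcal I}$. Problem (8) then has $n=11N/2+1$ variables.

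With $P=Q_1\iota_1$, inequality (13) gives $R\ge(PH)_{ii}-H_{ii}$. Averaging over $i$ yields

$$R\ge\frac{\operatorname{tr}(HP)}N=\frac{\sqrt N}2 .$$

As in Theorem 7, for each $R<\sqrt N/2$ one of these problems has no $R$-covering interior solution with a small gap. Since $p\le n$ in every problem, the worst-case loss against one basis over problems with at most $n$ variables is $\Theta(\sqrt n)$.

**Example 2. (Convergence to the basic solution)** The interior solutions of Theorem 3 converge to the relative interior of the optimal face. They cannot be required to converge to the basic solution, as they are in [14]. For $\eta>0$, take

$$G=\begin{pmatrix}-1&1&1&0\\1&-1-\eta&0&1\end{pmatrix},\qquad \bar c=\tilde s=(1,1,0,0)^T,$$

and $\mathcal T=\{d\}$ with $d=(1,-1,0,0)^T$. Here $p=2$, and (10) applies.

Consider a certificate with $s=\tilde s$, and write $r=r(d)$. The vector $Sr-d\in\operatorname{range}G^T$ vanishes in its last two entries, so it is zero. Hence $r_1=1$ and $r_2=-1$. From $Gx=0$ we get $x_1\ge x_2>0$ and $x_3\le\eta x_2$. From $GXr=0$ we get $x_3r_3=x_1+x_2$. Thus $R\ge2/\eta$.

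By Lemma 5(i), if $R<2/\eta$, then only finitely many terms of any sequence converging to this basic solution can $R$-cover the basis. By Theorem 4, other interior solutions with arbitrarily small gap $R$-cover it for every $R>7/3$.

**Example 3. (One-sided regions)** Take $p=2$, $t=1$ and $R=1$. The proof of Theorem 7 gives a pair $(G,\bar c)$ with no $1$-certificate for its set $\mathcal T$. Consider the problem

$$\min\{\bar c^Tx: Gx=0,\ x\ge0\},$$

with the optimal basis given by $\tilde s^1$. The basis region of each nonbasic cost contains $[0,\infty)$.

Suppose that at some interior solution all the corresponding ϵ-sensitivity regions were unbounded above. Then $Fe_k\ge0$ for every nonbasic $k$. Also $Fs=s$, since $GD^2s=Gx=0$. For $d\in\mathcal T$ we would obtain

$$|Fd|\le F\tilde s^1=Fs=s,$$

and $(x/\mathbf 1^Tx,\,s,\,S^{-1}F)$ would be a $1$-certificate. So at every interior solution, some cost has a region that is bounded above although its basis region is not. No finite factor can therefore compare the two ends of the regions separately.

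## 5. CONCLUSION

We compared the symmetric cost ranges of prescribed optimal bases with those of the best single interior solution of small gap. For strictly feasible problems with a dual optimal face of dimension $p\ge1$, the worst-case loss against one basis lies between $1+\lambda_{p-1}$ and $1+\sqrt p$. Against $t$ bases it is asymptotic to $\sqrt{tp}$ as $p/t\to\infty$. The lower bounds hold under dual nondegeneracy, so this assumption does not make the two kinds of analysis agree, however the interior solutions are selected.

Two questions remain. The weights in Theorem 3 depend on the bases and come from a fixed-point argument, and we have not given an efficient way to compute them. Also, our bounds do not determine the exact value of $\Lambda(p,1)$ for any fixed $p\ge2$.
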